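\documentclass[11pt]{article}

\usepackage{amsthm}
\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{enumitem}
\usepackage{hyperref}
\usepackage{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{claim}[theorem]{Claim}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\DeclareMathOperator{\cost}{cost}
\newcommand{\opt}{\textup{\textsc{opt}}}
\newcommand{\blind}{\textup{\textsc{blindoracle}}}
\newcommand{\timeout}{\textup{\textsc{timeout}}}

\title{Tight Bounds on the Excess Miss Rate of\\ Caching with Machine Learned Advice}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
In online caching with next-arrival predictions, Rohatgi discovered that a cache of size $k$ discounts the $\ell_1$ prediction error $\eta$ by a factor of nearly $k$. His guarantee, and its later improvements, obtain this discount by giving up a constant factor of the offline cost $\opt$. The known guarantees with leading constant one, such as $\opt+\eta$, have no discount. Neither kind shows that an algorithm comes close to the optimal miss rate when that rate is a constant and each prediction is off by a single time step.

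We determine how close an algorithm can come. If the mean error per request is at most $\delta$, where $k\ge3$ and $1/k\le\delta\le k$, then every randomized algorithm exceeds the optimal miss rate by $\Omega(\sqrt{\delta/k})$ in the worst case. This is tight: on $n$ requests, simply following the predictions costs at most $\opt+\sqrt{\eta n/k}+4\eta/k+k$. For deterministic algorithms and $1/k\ll\delta\ll k$, the two bounds are within a factor of $\sqrt2+o(1)$. We also prove bounds that are tight up to constant factors for relative errors with outliers, for algorithms with a small amount of extra memory, and for every joint bound on the mean error and the optimal miss rate.
\end{abstract}

\section{Introduction}

An \emph{online caching} algorithm serves $n$ requests to elements using a cache of size $k$, and pays for each request to an element that it does not have in the cache. Lykouris and Vassilvitskii \cite{LV} proposed giving the algorithm machine learned advice: along with each request comes a prediction of the time step at which the same element will next be requested. Performance is then bounded in terms of the optimal offline cost $\opt$ and the total $\ell_1$ error $\eta$ of the predictions.

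Rohatgi \cite{Rohatgi} showed that a large cache makes errors much less harmful. He gave an algorithm with competitive ratio $O(1+\min(1,\epsilon/k)\log k)$, where $\epsilon=\eta/\opt$, and a lower bound of $\Omega(\log\min(\epsilon/(k\log k),k))$. Wei \cite{Wei} proved a ratio of $O(1+\epsilon/k)$ for \blind, the algorithm that always evicts the element with the latest predicted arrival. Skachkov, Ponomaryov, Dorn and Demin recently closed the remaining gap.

\begin{theorem}\cite{SPDD2}\label{thm:prior}
For $k\ge2$, there is a randomized algorithm with competitive ratio
$$1+O\left(\min\left(\epsilon,\;1+\log\left(1+\frac{\epsilon}{k}\right),\;\log k\right)\right).$$
No randomized algorithm improves the excess over $1$ by more than a constant factor.
\end{theorem}

Throughout the range $1\le\epsilon\le k$, which Rohatgi's work opened up, the best ratio is therefore $1+\Theta(1)$. A constant factor can be a serious loss. If the offline algorithm misses half of the requests, then every algorithm is $2$-competitive. For instance, on a cycle through $2k$ elements with exact predictions, Rohatgi's algorithms \textsc{lmarker} and \textsc{lnonmarker} miss every request, while the offline algorithm misses about half.

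There are guarantees with leading constant one. The cost of \blind{} is at most $\opt+\eta$ \cite{SPDD1}, and other algorithms pay $\opt$ plus a constant for each incorrect prediction \cite{EKS,SPDD2}. But these say nothing once every prediction is off by one step. The lower bound in Theorem~\ref{thm:prior} does not explain this weakness either. It uses only $k+1$ elements, so its inputs can be served online with a miss rate of $O((\log k)/k)$ without any advice.

In this paper we ask how much of Rohatgi's discount survives when the leading constant is one. The \emph{regret} of an algorithm is $\cost-\opt$. Its \emph{excess miss rate} on a class of inputs is its worst-case regret per request as $n\to\infty$. The \emph{mean error} of an input is $\eta/n$. We write $\opt_{k-s}$ for the offline cost with a cache of size $k-s$. Our first result is a new bound for \blind.

\begin{theorem}\label{thm:upper}
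On every input of length $n$, the cost of \blind{} is at most
$$\opt+\sqrt{\frac{\eta n}{k}}+\frac{4\eta}{k}+k.$$
For every integer $1\le s<k$, it is also at most $\opt_{k-s}+\eta/(4s)+3\eta/k+k$.
\end{theorem}

Our main lower bound shows that no algorithm does substantially better, even if it is randomized and knows the error in advance.

\begin{theorem}\label{thm:lower}
Let $k\ge3$.
\begin{enumerate}[label=(\alph*)]
\item For $1/k\le\delta\le k$, every randomized algorithm has excess miss rate $\Omega(\sqrt{\delta/k})$ on inputs with mean error at most $\delta$.
\item As $\delta k\to\infty$ and $\delta/k\to0$, this rate is at least $(1-o(1))\sqrt{\delta/(8k)}$ for randomized algorithms, and at least $(1-o(1))\sqrt{\delta/(2k)}$ for deterministic algorithms.
\item For every integer $1\le s\le k/18$ and every randomized algorithm, there are inputs with arbitrarily large $\eta$ on which the cost is at least $\opt_{k-s}+\eta/(36s)$.
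\end{enumerate}
\end{theorem}

So as $k$ grows, a mean error of $\delta$ guarantees a vanishing excess miss rate if and only if $\delta=o(k)$. The earlier bounds give this conclusion only for $\delta=o(1)$. In terms of the competitive ratio, Theorem~\ref{thm:upper} gives $1+O(\sqrt{\epsilon/k})$ on inputs whose optimal miss rate is bounded below by a constant.

The $\ell_1$ error is a demanding measure. One would expect a learned predictor to be less precise about distant arrivals, and to fail completely from time to time. Call a prediction \emph{$\gamma$-accurate} if its error is at most $\gamma\max(k,g)$, where $g$ is the true number of steps until the next arrival. A small change to \blind{} handles both kinds of failure optimally.

\begin{theorem}\label{thm:relative}
There is a deterministic algorithm \timeout{} with the following property. For all $\gamma,q\in[0,1]$, if all but at most $qn$ of the $n$ predictions are $\gamma$-accurate, then its cost is at most
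$$\opt+(23\gamma+6q)n.$$
The algorithm does not depend on $\gamma$ or $q$. For $k\ge3$, every randomized algorithm has excess miss rate $\Omega(\gamma+q)$ on these inputs.
\end{theorem}

Finally, we combine our bounds with the known competitive ratios to obtain the joint dependence on the error and on $\opt$.

\begin{theorem}\label{thm:joint}
Let $k\ge3$, $0<\mu\le1$ and $\delta>0$, and set $\lambda=\min(\delta/(k\mu),\,k,\,1/\mu)$. On inputs with $\opt\le\mu n$ and $\eta\le\delta n$, the best excess miss rate of an algorithm that may depend on $k$, $\mu$ and $\delta$ is
\begin{align*}
&\Theta\left(\min\left(\delta,\ \sqrt{\delta/k},\ \mu(1+\lambda)\right)\right)&&\text{for deterministic algorithms,}\\
&\Theta\left(\min\left(\delta,\ \sqrt{\delta/k},\ \mu\log(2+\lambda)\right)\right)&&\text{for randomized algorithms.}
\end{align*}
\end{theorem}

All implied constants in this paper are absolute. The new part of Theorem~\ref{thm:joint} is the middle term, which determines the rate when $1/k\le\delta\le k\mu^2$. This range is empty for $\mu<1/k$, which is why it cannot be seen on inputs with $k+1$ elements. We do not determine the exact constant in front of $\sqrt{\delta/k}$. In the limit of Theorem~\ref{thm:lower}(b), it lies between $1/\sqrt2$ and $1$ for deterministic algorithms, and between $1/\sqrt8$ and $1$ for randomized ones.

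\subsection{Roadmap}

Section~\ref{sec:prelim} sets up the model and proves an inequality for the regret accumulated in a window of time. Section~\ref{sec:techniques} explains the ideas behind our proofs and their relation to earlier work.

Section~\ref{sec:blind} analyzes \blind, and Section~\ref{sec:timeout} describes and analyzes \timeout. Section~\ref{sec:lower} proves all of the lower bounds and completes the proof of Theorem~\ref{thm:joint}.

\section{Preliminaries}\label{sec:prelim}

\subsection{Traditional caching}

The input contains a sequence of elements $z_1,\dots,z_n$. We refer to the index $i$ as a \emph{request}, made at time $i$. The cache starts empty. If $z_i$ is not in the cache at time $i$, a \emph{miss} occurs and $z_i$ is loaded; if the cache was full, one element is first evicted. The cache does not change otherwise. The cost of an algorithm is its expected number of misses on an input that is fixed independently of its random choices.

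We need the following classical facts only for Theorem~\ref{thm:joint}. Split the input greedily into \emph{phases}, each as long as possible subject to containing at most $k$ distinct elements. An element of a phase is \emph{clean} if it does not occur in the preceding phase.

\begin{lemma}\cite{ST,Fiat}\label{lem:classical}
The algorithm \textup{\textsc{lru}} is $k$-competitive. The randomized marker algorithm has expected cost at most $c(1+\ln(k/c))$ in a phase with $c$ clean elements, and the total number of clean elements over all phases is at most $2\,\opt$.
\end{lemma}

\subsection{ML advice}

Let $y_i$ be the first time after $i$ at which $z_i$ is requested, or $n+1$ if there is none. Request $i$ comes with an integer prediction $h_i>i$ of $y_i$. (A real prediction can be moved to the nearest such integer, which at most doubles its error.) The error of request $i$ is $|h_i-y_i|$, and
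$$\eta=\sum_{i=1}^n|h_i-y_i|.$$
We will often use the fact that the values $y_i$ other than $n+1$ are distinct.

\begin{definition}
The \emph{excess miss rate} of an algorithm $A$ on a class $\mathcal I$ of inputs is
$$\limsup_{n\to\infty}\ \sup_{I\in\mathcal I\text{ of length }n}\ \frac{\cost_A(I)-\opt(I)}{n}.$$
\end{definition}

\subsection{Windows}

Fix an input and a deterministic algorithm. Let $C_t$ be the cache just after time $t$, with each element represented by its most recent request. Thus $C_0=\emptyset$, and $t\in C_t$ for $t\ge1$. If $i\in C_t$, then $i\in C_{t'}$ for all $i\le t'\le t$. We say that request $i$ is \emph{evicted at time $u$} if $i\in C_{u-1}$ and $z_i$ is evicted to make room for $z_u$. In that case $i<u<y_i$. No request is evicted twice.

Fix an integer $0\le s<k$; except in the second part of Theorem~\ref{thm:upper}, our upper bounds use $s=0$. Let $R(t)$ be the algorithm's cost on the first $t$ requests, minus $\opt_{k-s}(z_1,\dots,z_t)$. Both terms grow by $0$ or $1$ in each step, so
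\begin{equation}\label{eq:lipschitz}
R(0)=0\qquad\text{and}\qquad|R(t)-R(t')|\le|t-t'|.
\end{equation}

\begin{definition}
For $0\le u<t\le n$, the \emph{late} and \emph{early} requests of the window $(u,t]$ are
$$L(u,t)=\{i\in C_u\setminus\{u\}:y_i>t\},\qquad E(u,t)=\{i\text{ evicted during }(u,t]:y_i\le t\}.$$
\end{definition}

\begin{lemma}\label{lem:window}
If an eviction occurs at time $u<t$, then
$$R(t)\le R(u)+|L(u,t)|+|E(u,t)|-s.$$
For $u=0$, the same inequality holds without the term $-s$.
\end{lemma}

\begin{proof}
Let $u>0$, and let $D$ be the number of distinct elements among $z_u,\dots,z_t$. The cache is full after time $u$, and exactly $k-|L(u,t)|$ of these $D$ elements are in it. A miss in $(u,t]$ is either the first request in the window to one of the remaining $D-k+|L(u,t)|$ elements, or occurs at time $y_i$ for some $i\in E(u,t)$. Hence the algorithm has at most $D-k+|L(u,t)|+|E(u,t)|$ misses in the window.

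Now take an optimal schedule for $z_1,\dots,z_t$ with cache size $k-s$. It pays at least $\opt_{k-s}(z_1,\dots,z_u)$ through time $u$. Its cache then contains at most $k-s$ of the $D$ elements, one of which is $z_u$. So it pays at least $D-k+s$ in the window. Subtracting gives the claim.

For $u=0$, let $D$ count the distinct elements among $z_1,\dots,z_t$. The algorithm pays at most $D+|E(0,t)|$, and any schedule pays at least $D$.
\end{proof}

Call an eviction at time $u$ \emph{predictive} if it is made by the rule that evicts a request $i\in C_{u-1}$ with maximum $h_i$. Our windows will begin at carefully chosen predictive evictions.

\begin{definition}
The \emph{anchor} $a(t)$ of a time $t\ge1$ is the last time at which a predictive eviction removes a request $i$ with $\max(h_i,y_i)\le t$. If there is no such time, then $a(t)=0$.
\end{definition}

A request $i$ can only be evicted before time $y_i$, so $a(t)<t$.

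\begin{claim}\label{claim:anchor}
Let $u=a(t)$.
\begin{enumerate}[label=(\roman*)]
\item Every $i\in C_u\setminus\{u\}$ has $h_i\le t$.
\item If $i\in E(u,t)$ is removed by a predictive eviction, then $h_i>t$ and $i\ge u$.
\item If $u>0$, then $t-u\ge k-|L(u,t)|$.
\end{enumerate}
\end{claim}

\begin{proof}
Part (i) is vacuous if $u=0$. Otherwise, each $i\in C_u\setminus\{u\}$ was a candidate for eviction at time $u$, and the largest prediction among the candidates was at most $t$.

In (ii), we have $y_i\le t$ and the eviction takes place after $u$, so $h_i>t$ by the definition of the anchor. If $i<u$, then $i$ would belong to $C_u\setminus\{u\}$, contradicting (i).

For (iii), the set $C_u\setminus\{u\}$ contains $k-1-|L(u,t)|$ requests whose elements return during $(u,t]$. The element evicted at time $u$ returns during this window as well.
\end{proof}

\section{Our techniques and related work}\label{sec:techniques}

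Earlier analyses charge misses individually. Rohatgi \cite{Rohatgi} follows the eviction chains of \cite{LV} and charges their lengths to inversions or to prediction errors. Wei \cite{Wei} and Skachkov et al.\ \cite{SPDD1,SPDD2} maintain a matching between the online and offline caches. To obtain a square root, we need to account for how mistakes interact. Many mistakes concerning arrivals at nearly the same time require a large error, because those arrivals occupy distinct time steps. A version of this observation ends the proof of Rohatgi's inversion lemma, where $l$ equal predictions of distinct times are seen to have total error $\Omega(l^2)$.

Our upper bound follows the regret on prefixes, a quantity also used in \cite{SPDD2}, backwards through time. Each step uses the classical bound on $\opt$ by the number of distinct elements in a window \cite{ST}. The new ingredient is the choice of windows. Jumping from $t$ to its anchor skips nearly $k$ requests, and the regret accumulated over them is at most the number of predictions that fall on the wrong side of $t$. We may also shift $t$ slightly before jumping. If no shift brings the loss below $b$, then there is an error of at least $b^2$ near $t$. With roughly $n/k$ jumps, the Cauchy--Schwarz inequality gives a total loss of roughly $\sqrt{\eta n/k}$.

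To tolerate outliers, an algorithm must eventually remove elements whose predicted arrival has passed. Rules for overdue elements appear in \cite{EKS,SPDD1,SPDD2}, and one branch of the randomized algorithm of \cite{SPDD2} samples among elements that are overdue by more than $k/2$. Our algorithm uses a similar grace period. For $\gamma=0$, the upper bound of Theorem~\ref{thm:relative} is known up to constants \cite{EKS,SPDD2}. Our contribution is the analysis for $\gamma>0$, where all predictions may be wrong and the error of an accurate prediction may be far larger than $k$.

For the lower bound, we must force regret $\Omega(b)$ in $O(k)$ steps with an error of only $O(b^2)$. Rohatgi's construction brings in many clean elements in each phase, but its error bound is of order $k$ per request. The small-error construction of \cite{SPDD2} uses a single element more than the cache can hold, and corresponds to $b=1$. We present a batch of $2b$ elements that will all return at almost the same time, and create a shortage of space exactly halfway through their return. An element is then worth keeping only if it belongs to the first half. The algorithm has to guess the halves, and small errors are enough to hide them.

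\section{Prediction-following algorithm}\label{sec:blind}

\paragraph{Algorithm description} On a miss with a full cache, \blind{} \cite{LV,Wei} makes a predictive eviction. Ties are broken arbitrarily.

\paragraph{Algorithm analysis} Define
$$w(t)=|\{i:\min(h_i,y_i)\le t<\max(h_i,y_i)\}|.$$
Request $i$ is counted for exactly $|h_i-y_i|$ integers $t$, so $\sum_{t=0}^nw(t)\le\eta$.

Let $u=a(t)$. By Claim~\ref{claim:anchor}, every late request of $(u,t]$ has $h_i\le t<y_i$, and every early request has $y_i\le t<h_i$. Therefore $|L(u,t)|+|E(u,t)|\le w(t)$. Lemma~\ref{lem:window} and Claim~\ref{claim:anchor}(iii) now give the following.

\begin{claim}\label{claim:jump}
For each $0\le t\le n$, either $R(t)\le w(t)$, or there is a time $0<u<t$ such that
$$R(t)\le R(u)+w(t)-s\qquad\text{and}\qquad u\le t-k+w(t).$$
\end{claim}

Applying the claim repeatedly from $t=n$ recovers the bound $\cost\le\opt+\eta$ of \cite{SPDD1}. The next lemma, proved below, makes use of the lengths of the jumps.

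\begin{lemma}\label{lem:combo}
If $n>k$, then there are nonnegative integers $b_1,\dots,b_m$ such that
$$R(n)\le\sum_{j=1}^m(b_j-s)+\frac{3\eta}{k}+k,\qquad\sum_{j=1}^mb_j^2\le\eta,\qquad\sum_{j=1}^m(k-b_j)\le n.$$
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
If $n\le k$, there are no evictions and the algorithm is optimal. Otherwise apply Lemma~\ref{lem:combo}. For $s\ge1$, we have $b_j-s\le b_j^2/(4s)$, which gives the second bound.

For $s=0$, let $V=\sum_jb_j$. The last inequality of the lemma says that $m\le(n+V)/k$. By the Cauchy--Schwarz inequality,
$$V^2\le m\eta\le\frac{\eta n}{k}+\frac{\eta}{k}V.$$
Hence $V\le\sqrt{\eta n/k}+\eta/k$, which gives the first bound.
\end{proof}

If $\eta\le kn$, then $\eta/k\le\sqrt{\eta n/k}$, and if $\eta>kn$, then $n<\sqrt{\eta n/k}$. So the regret of \blind{} is always at most $5\sqrt{\eta n/k}+k$.

\subsection{Proof of combinatorial lemma}

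\begin{proof}[Proof of Lemma~\ref{lem:combo}]
For $0\le t\le n$, define
$$b(t)=\min_{0\le x\le n}\big(w(x)+|x-t|\big),$$
where $x$ ranges over integers. Note that $b(t)\le w(t)$. Apply Claim~\ref{claim:jump} at a minimizing $x$, and use \eqref{eq:lipschitz}. We find that either $R(t)\le b(t)$, or there is a time $u>0$ with
\begin{equation}\label{eq:shifted}
R(t)\le R(u)+b(t)-s\qquad\text{and}\qquad u\le t-k+b(t).
\end{equation}

We walk backwards from $t=n-\lfloor k/3\rfloor$ by the following rules.
\begin{itemize}
\item If $R(t)\le k/3$, stop. In particular, the walk stops if it reaches $t=0$.
\item Otherwise, if $b(t)>k/3$, \emph{step} to $t-1$.
\item Otherwise $R(t)>b(t)$, and we \emph{jump} to a time $u$ satisfying \eqref{eq:shifted}.
\end{itemize}
A jump moves back by at least $2k/3$, so the walk ends. Let $t_1>\dots>t_m$ be the times from which it jumps, and set $b_j=b(t_j)\le\lfloor k/3\rfloor$. The $j$-th jump has length at least $k-b_j$, which proves the third inequality.

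Steps are taken from distinct times with $w(t)>k/3$, so there are at most $3\eta/k$ of them. Each lowers $R$ by at most one. The move from $n$ to the starting point lowers $R$ by at most $k/3$, and $R\le k/3$ at the end of the walk. Together with \eqref{eq:shifted}, this proves the first inequality.

For the second, let $I_j$ be the set of integers $x$ with $|x-t_j|<b_j$. The times $t_j$ lie between $2k/3$ and $n-\lfloor k/3\rfloor$ and are at least $2k/3$ apart. So the sets $I_j$ are disjoint subsets of $\{0,\dots,n\}$. By the definition of $b(t_j)$,
$$\sum_{x\in I_j}w(x)\ge\sum_{x\in I_j}\big(b_j-|x-t_j|\big)=b_j^2.$$
Summing over $j$ completes the proof.
\end{proof}

\section{Algorithm for relative errors and outliers}\label{sec:timeout}

A few outliers can ruin \blind. If the first $k-1$ elements are predicted to return immediately but never do, they stay in the cache forever. Two further elements that alternate, with exact predictions, then cause a miss on every request. We avoid this by giving up on an element $k$ steps after its predicted arrival.

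\paragraph{Algorithm description} On a miss at time $u$ with a full cache, \timeout{} checks whether some $i\in C_{u-1}$ has $h_i\le u-k$. If so, it evicts any such request, and we say that the request \emph{times out}. If not, it makes a predictive eviction. Only evictions of the second kind are used to define anchors.

\paragraph{Algorithm analysis} Fix $\gamma$, and let $Q\le qn$ be the number of requests that are not $\gamma$-accurate. We may assume that $n>k$ and $\gamma\le1/3$, since otherwise the bound of Theorem~\ref{thm:relative} is immediate. Call an accurate request \emph{near} if its error is at most $\gamma k$, and \emph{far} otherwise. A far request satisfies $|h_i-y_i|\le\gamma(y_i-i)$. There are no far requests if $\gamma=0$.

Start at $n-\lfloor\gamma n\rfloor$ and pass to the anchor repeatedly until reaching $0$. This gives times
$$0=t_0<t_1<\dots<t_m=n-\lfloor\gamma n\rfloor,\qquad t_{j-1}=a(t_j).$$
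Let $\ell_j$, $L_j$ and $E_j$ be the length, the late requests and the early requests of the window $(t_{j-1},t_j]$. For convenience, set $t_{-1}=\ell_0=0$. Write $\Delta_j=R(t_j)-R(t_{j-1})$. By \eqref{eq:lipschitz} and Lemma~\ref{lem:window},
\begin{equation}\label{eq:sum}
R(n)\le\gamma n+\sum_{j=1}^m\Delta_j,\qquad\Delta_j\le\min(\ell_j,\,|L_j|+|E_j|).
\end{equation}

We first count the early requests.

\begin{claim}\label{claim:early}
Let $e_j$ be the number of requests in $E_j$ that are inaccurate or time out. Then $\sum_je_j\le Q+\gamma n$, and $|E_j|\le e_j+\gamma\max(k,\ell_j)$ for every $j$.
\end{claim}

\begin{proof}
Suppose that an accurate request $i$ times out at time $u$. Then $y_i>u\ge h_i+k$, so $i$ is far and $y_i-h_i\le\gamma(y_i-i)$. Subtracting $y_i-u\ge\gamma(y_i-u)$ gives $k\le u-h_i\le\gamma(u-i)$. Thus $i$ belongs to $C_t$ for at least $k/\gamma$ values of $t$. Since $\sum_t|C_t|\le kn$, at most $\gamma n$ accurate requests time out. The sets $E_j$ are disjoint, so the first bound follows.

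Every other $i\in E_j$ is accurate and is removed by a predictive eviction. Claim~\ref{claim:anchor}(ii) gives $t_{j-1}\le i<y_i\le t_j<h_i$. Hence
$$1\le t_j+1-y_i\le h_i-y_i\le\gamma\max(k,\ell_j).$$
These requests have distinct values of $y_i$, which gives the second bound.
\end{proof}

Next we count the late requests. Let $F$ be the set of requests that are late in at least one window and are not near.

\begin{claim}\label{claim:late}
Each $L_j$ contains at most $\gamma k$ near requests, and $|F|\le Q+3\gamma n$.
\end{claim}

\begin{proof}
By Claim~\ref{claim:anchor}(i), every $i\in L_j$ has $h_i\le t_j<y_i$. An accurate request with $y_i=n+1$ has error at most $\lfloor\gamma n\rfloor$, so it has $h_i>t_m$ and is never late. Accurate late requests therefore have distinct values of $y_i$. A near request in $L_j$ has $1\le y_i-t_j\le\gamma k$, which proves the first statement.

Now let $i$ be a far request in some $L_{j'}$. Assign $i$ to the window $j\le j'$ with $t_{j-1}<h_i\le t_j$. We claim that $i\ge t_{j-2}$. If not, then since $i\in C_{t_{j'-1}}$, we have $i\in C_{t_{j-2}}\setminus\{t_{j-2}\}$. Claim~\ref{claim:anchor}(i) then gives $h_i\le t_{j-1}$, a contradiction.

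Put $d=y_i-t_j\ge1$. It follows that
$$d\le y_i-h_i\le\gamma(y_i-i)\le\gamma(d+\ell_j+\ell_{j-1}),$$
and so $d\le\frac32\gamma(\ell_j+\ell_{j-1})$. This also bounds the number of far requests assigned to window $j$, since they have distinct values of $d$. Summing over $j$ shows that $F$ has at most $3\gamma n$ far requests. Its other members are inaccurate.
\end{proof}

A request may be late in many windows, but the timeout rule ensures that nearly all of these windows are short. Give window $j$ the weight $\omega_j=\min(1,3\ell_j/k)$.

\begin{claim}\label{claim:weight}
For any request $i$, the windows in which $i$ is late have total weight at most $5$.
\end{claim}

\begin{proof}
If $i\in L_j$, then $t_j\ge h_i$. Also $t_{j-1}<h_i+k$, because $i$ was in the cache when a predictive eviction was made at time $t_{j-1}$. So all of the windows in question, apart from the first and the last, are contained in $(h_i,h_i+k]$. Those have total weight at most $3$, and the first and last have weight at most $1$ each.
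\end{proof}

\begin{proof}[Proof of the upper bound in Theorem~\ref{thm:relative}]
We show that every window satisfies
\begin{equation}\label{eq:perwindow}
\Delta_j\le6\gamma\ell_j+e_j+\omega_j|L_j\cap F|.
\end{equation}
If $\ell_j\ge k/3$, then $\omega_j=1$ and $\gamma k+\gamma\max(k,\ell_j)\le6\gamma\ell_j$. In this case \eqref{eq:perwindow} follows from \eqref{eq:sum} and Claims~\ref{claim:early} and~\ref{claim:late}.

Suppose that $\ell_j<k/3$. Then $j>1$, because $t_1$ is either $t_m\ge2n/3$ or the time of an eviction, and so exceeds $k/3$. Claim~\ref{claim:anchor}(iii) gives $|L_j|>2k/3$. At most $\gamma k\le k/3$ of these requests are near, so $|L_j\cap F|\ge k/3$. Hence $\Delta_j\le\ell_j\le\omega_j|L_j\cap F|$, and \eqref{eq:perwindow} holds again.

Summing \eqref{eq:perwindow} and applying the three claims, we get
$$R(n)\le\gamma n+6\gamma n+(Q+\gamma n)+5(Q+3\gamma n)=23\gamma n+6Q,$$
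as required.
\end{proof}

\begin{remark}
Both algorithms can be made robust. For any two caching algorithms and any $0<\xi<1/4$, there is a randomized algorithm whose cost is at most $1+\xi$ times the smaller of their costs, plus $O(k/\xi)$ \cite{BB} (see \cite[Theorem 2.2]{Wei}). Combining with the randomized marker algorithm therefore gives a competitive ratio of $O(\log k)$ for arbitrary predictions, and adds at most $\xi$ to the excess miss rate.
\end{remark}

\section{Lower bound}\label{sec:lower}

Fix integers $b\ge1$, $N\ge0$ and $m\ge1$, and a list $B$ of $N$ distinct elements. The input consists of $m$ \emph{rounds}, followed by one more copy of $B$. Apart from $B$, each round uses its own new elements: a list $X$ of length $2b$, lists $Y$ and $Z$ of length $b$, and three single elements $\star_1,\star_2,\star_3$. The elements of $X$ are split into two lists $X'$ and $X''$ of length $b$. The round is
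$$B\quad X\ \star_1\ X\quad Y\ \star_2\ Y\quad B\quad Z\ \ X'\ \star_3\ X''\ \ X'\ \ Z.$$
Its length is $2N+11b+3$.

Each request in the second copy of $X$ is given the time of $\star_3$ as its prediction. All other predictions are exact. So a round has $2b$ incorrect predictions, each with error at most $b$, and their total error is $b(b+1)$. The vector $(h_1,\dots,h_n)$ does not depend on the splits. In particular, nothing that the algorithm has seen by the time of $\star_2$ depends on the split of the current round.

A \emph{link} is a pair $(i,y_i)$ with $y_i\le n$. It \emph{passes over} the times strictly between $i$ and $y_i$, and it belongs to the round that contains $i$. A link is \emph{kept} if $z_i$ remains in the cache from time $i$ to time $y_i$. The cost of any schedule is $n$ minus the number of links that it keeps.

\begin{claim}\label{claim:offline}
Suppose that $2b+1\le k'\le N+2b+1$. For any splits, an offline algorithm with cache size $k'$ can keep $2(k'-1)+2b$ links of every round.
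\end{claim}

\begin{proof}
Select all links of $k'-1-2b$ fixed elements of $B$. Also select all links of elements outside $B$, except for the $b$ links from the second copy of $X$ to $X''$. In each round, this gives $2(k'-1-2b)$ links of the first kind and $6b$ of the second.

At most $2b$ links of the second kind pass over any time. Indeed, before the first copy of $Y$ their elements belong to $X$. From then until the end of the second copy of $Y$ they belong to $X'\cup Y$, and afterwards they belong to $X'\cup Z$. So at most $k'-1$ selected links pass over any time. Whenever an eviction is needed, there is therefore an element whose eviction breaks no selected link.
\end{proof}

Now fix an execution of an online algorithm with cache size $k$, and fix a round. Let $a'$ and $a''$ be the numbers of elements of $X'$ and of $X''$ in the cache just after $\star_2$. We think of this cache as a guess at the split. It wrongly omits $b-a'$ elements and wrongly includes $a''$ elements.

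\begin{claim}\label{claim:online}
The algorithm keeps at most $2(k-1)+2b-\max(b-a',a'')$ links of the round.
\end{claim}

\begin{proof}
The element $\star_3$ occupies one place in the cache when it is requested, so at most $k-1$ kept links pass over it. The links of the round that do not pass over $\star_3$ are of four kinds: those between the two copies of $B$, between the two copies of $X$, between the two copies of $Y$, and from the second copy of $X$ to the first copy of $X'$.

Let $n_B$, $n_X\le2b$ and $n_Y\le b$ be the numbers of kept links of the first three kinds. At most $a'$ links of the fourth kind are kept. The caches just after $\star_1$ and $\star_2$ show that
$$n_B+n_X\le k-1\qquad\text{and}\qquad n_B+n_Y+a'+a''\le k-1.$$
By the first inequality, $n_B+n_X+n_Y+a'\le k-1+2b-(b-a')$. By the second, the same sum is at most $k-1+2b-a''$. Adding the links over $\star_3$ proves the claim.
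\end{proof}

\begin{theorem}\label{thm:construction}
Let $s\ge0$ be an integer, and suppose that $2b+1+s\le k\le N+2b+1$. For every randomized algorithm with cache size $k$, there are splits for which
$$\cost-\opt_{k-s}\ge m\left(\frac b2-2s\right).$$
For every deterministic algorithm, there are splits for which $\cost-\opt_{k-s}\ge m(b-2s)$.
\end{theorem}

\begin{proof}
Apply Claim~\ref{claim:offline} with $k'=k-s$. By Claim~\ref{claim:online}, in each round the offline algorithm keeps at least $\max(b-a',a'')-2s$ more links than the online algorithm.

For a deterministic algorithm, choose the splits one round at a time. Look at the cache just after $\star_2$, and put as many of the cached elements of $X$ into $X''$ as possible. Then $a'=0$ or $a''=b$, so the maximum equals $b$.

For a randomized algorithm, arrange $X$ in $b$ pairs. For each $j$, an independent fair coin sends one member of the $j$-th pair to position $j$ of $X'$ and the other to position $j$ of $X''$. The cache just after $\star_2$ is independent of these coins, so $\mathbb E[a']=\mathbb E[a'']$. Therefore
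$$\mathbb E[\max(b-a',a'')]\ge\tfrac12\,\mathbb E[b-a'+a'']=\frac b2.$$
The claimed bound thus holds on average over the splits, and so it holds for some fixed choice of them.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
In all three parts take $N=k-1-2b$, so that a round has length $2k+7b+1$, and let $m\to\infty$. The mean error is at most $b(b+1)/(2k)$.

For (a), take $b=\max(1,\lfloor\sqrt{\delta k}/3\rfloor)$. Then $b\le k/3$, so $N\ge0$. Also $\sqrt{\delta k}/6\le b\le\sqrt{\delta k}$, so the mean error is at most $\delta$. By Theorem~\ref{thm:construction} with $s=0$, the excess miss rate is at least $(b/2)/(2k+7b+1)=\Omega(\sqrt{\delta/k})$.

For (b), take $b=\lfloor\sqrt{2\delta k}\rfloor-1$. The mean error is again at most $\delta$. In the stated limit, $b=(1-o(1))\sqrt{2\delta k}$ and $b=o(k)$. Hence $b/(2k+7b+1)=(1-o(1))\sqrt{\delta/(2k)}$. This is a lower bound for deterministic algorithms, and half of it is a lower bound for randomized ones.

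For (c), take $b=8s$, so that $2b+1+s\le k$. Then $\eta\le72s^2m$, and $\cost-\opt_{k-s}\ge2sm\ge\eta/(36s)$.
\end{proof}

\subsection{Other error measures}

To lower the frequency of errors, we can \emph{pad} an input. This means prepending repeated requests to one new element, with exact predictions, and shifting the other predictions accordingly. Padding changes no errors and increases $\opt$ by at most one. Its only other effect is to leave a useless element in the cache, which does not affect any of our lower bound arguments.

\begin{proof}[Proof of the lower bound in Theorem~\ref{thm:relative}]
It suffices to prove $\Omega(\gamma)$ for $\gamma>0$ and $\Omega(q)$ for $q>0$.

For the first, take $b=\max(1,\lfloor\gamma k/3\rfloor)$ and $N=\lceil6b/\gamma\rceil$. Then $2b+1\le k\le N$. Each incorrect prediction has error at most $b\le\gamma N$, and its link passes over a copy of $B$. So all predictions are $\gamma$-accurate. A round has length $O(b/\gamma)$, and Theorem~\ref{thm:construction} gives regret $b/2$ per round.

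For the second, take $b=\lfloor k/3\rfloor$ and $N=k$. The input has length $O(bm)$, has $2bm$ incorrect predictions, and forces regret $bm/2$. If it is shorter than $\lceil2bm/q\rceil$, pad it to that length. Then at most a $q$ fraction of the predictions are incorrect, and the regret per request is $\Omega(q)$.
\end{proof}

The same two tools settle the dependence on higher moments of the error. For example, the exponent for the root mean square error is $2/3$.

\begin{corollary}
Let $k\ge3$, $p\ge1$ and $k^{-1/p}\le\delta\le k$. On inputs with $\frac1n\sum_i|h_i-y_i|^p\le\delta^p$, the best excess miss rate is $\Theta((\delta/k)^{p/(p+1)})$ for both deterministic and randomized algorithms. The algorithm \timeout{} attains this order.
\end{corollary}

\begin{proof}
Let $\gamma=(\delta/k)^{p/(p+1)}$, so that $1/k\le\gamma\le1$. By Markov's inequality, the fraction of errors that exceed $\gamma k$ is at most $(\delta/(\gamma k))^p=\gamma$. So \timeout{} has regret at most $29\gamma n$.

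For the lower bound, take $N=k$ and $b=\max(1,\lfloor\gamma k/3\rfloor)\le\gamma k$. The mean of the $p$-th powers of the errors is at most $2b^{p+1}/(2k)\le\delta^p$. Theorem~\ref{thm:construction} gives an excess miss rate of $\Omega(b/k)=\Omega(\gamma)$.
\end{proof}

\begin{remark}
The errors need not be chosen adversarially. Let $3\le\sigma\le k$ be an integer, and suppose that every prediction is the true value plus independent noise, uniform on $\{0,\dots,\sigma\}$. Use the random splits above, with $b=\lfloor(\sigma-1)/2\rfloor$ and $N=k$. The two arrival times available to a pair differ by $b+1$. With probability $((\sigma-b)/(\sigma+1))^2\ge1/4$, the pair's predictions are consistent with both outcomes of its coin. The outcomes then remain equally likely, and the pair contributes $1$ in expectation to $b-a'+a''$. So the expected regret is at least $b/8$ per round, or $\Omega(\sigma/k)$ per request. Theorem~\ref{thm:relative} with $\gamma=\sigma/k$ and $q=0$ matches this.
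\end{remark}

\subsection{Dependence on the optimal miss rate}

\begin{proof}[Proof of Theorem~\ref{thm:joint}]
\emph{Upper bounds.} By Section~\ref{sec:blind}, \blind{} has excess miss rate at most $\min(\delta,5\sqrt{\delta/k})$. Its cost is also $O(\opt+\eta/k)$ \cite{Wei,SPDD1}, which gives $O(\mu+\delta/k)$. The algorithm \textsc{lru} gives $k\mu$, and any algorithm gives $1$. The smallest of these last three bounds is $O(\mu(1+\lambda))$.

For randomized algorithms, note that $f(x,v)=x(1+\ln(1+v/x))$ is increasing in both arguments. So Theorem~\ref{thm:prior} gives the bounds $O(\mu\log(2+\delta/(k\mu)))$ and $O(\mu\log k)$. An input has at most $n/k+1$ phases. By Lemma~\ref{lem:classical} and Jensen's inequality, the randomized marker algorithm therefore costs at most $f(2\mu n,n+k)$, which gives $O(\mu\log(2+1/\mu))$. The smallest of these three bounds is $O(\mu\log(2+\lambda))$.

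\emph{Lower bounds.} Suppose that a construction with $m$ rounds has length at most $m\ell$, offline cost at most $mc$ and error at most $me$, and forces regret at least $mg$, each up to an additive term independent of $m$. Padding it to length $m\max(\ell,c/\mu,e/\delta)$, plus a term independent of $m$, puts it in the required class. Letting $m\to\infty$, we get an excess miss rate of at least
\begin{equation}\label{eq:pad}
g\cdot\min\left(\frac1\ell,\frac\mu c,\frac\delta e\right).
\end{equation}

First use our construction with $N=k-1-2b$ and $b=\max(1,\lfloor\min(\sqrt{\delta k},k/3)\rfloor)$. By Claim~\ref{claim:offline}, $\opt\le N+m(5b+3)$. So we can take $\ell=5k$, $c=8b$, $e=2b^2$ and $g=b/2$. Then \eqref{eq:pad} is
$$\Omega\left(\min\left(\frac bk,\mu,\frac\delta b\right)\right)=\Omega\left(\min\left(\delta,\sqrt{\delta/k},\mu\right)\right).$$
This proves both lower bounds when $\lambda<2^{24}$.

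For $\lambda\ge2^{24}$, we use the uninformative predictions $h_i=i+1$. The errors for any one element sum to at most the length of the input, so the mean error before padding is at most the number of distinct elements.

Against a deterministic algorithm, use $k+1$ elements and always request one that is absent from its cache \cite{ST}. Every request is a miss. Once its cache is full, the offline algorithm that evicts the element requested furthest in the future misses at most once in any $k$ consecutive requests. With $\ell=1$, $c=1/k$, $e=k+1$ and $g=1-1/k$, the bound \eqref{eq:pad} is $\Omega(\min(1,k\mu,\delta/k))=\Omega(\mu\lambda)$.

Against a randomized algorithm, we combine Rohatgi's use of many clean elements \cite{Rohatgi} with the repeated halving used in \cite{SPDD2}. Let $r=\lfloor\frac12\log_2\lambda\rfloor\ge12$ and $d=\lfloor k/2^r\rfloor\ge1$. Use $k+d$ elements, and fix a set $U_0$ of $2^rd$ of them. A round begins by requesting all $k+d$ elements. Then, for $j=1,\dots,r$, it draws a uniformly random half $U_j$ of $U_{j-1}$ and requests every element outside $U_j$.

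Just before $U_j$ is drawn, at least $d$ elements are absent from the online cache. Each of them lies outside $U_j$ with probability at least $1/2$. So the expected cost of a round is at least $rd/2$.

Offline, we may load elements before they are requested, since postponing loads never increases their number. Begin the round with any $k$ of the elements in the cache. Serve each of the other $d$ elements in the first pass by swapping it in and out again. Then use at most $d$ loads to bring in the complement of $U_r$, which serves the rest of the round. This takes at most $3d$ loads.

We can therefore take $\ell=4kr$, $c=3d$, $e=8k^2r$ and $g=rd/4\le rd/2-3d$. The bound \eqref{eq:pad} becomes
$$\Omega\left(\min\left(2^{-r},\ \mu r,\ 2^{-r}\delta/k\right)\right).$$
Since $\min(1,\delta/k)\ge\mu\lambda\ge\mu4^r$, this is $\Omega(\mu r)=\Omega(\mu\log(2+\lambda))$.
\end{proof}

\end{document}
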